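# A Short Proof of a Corrected Sample Identifying Complexity Under Least Squares Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teranishi and Kogiso (2022) stated a lower bound, in terms of controllability Gramians, on the mean square error of an adversary who identifies a linear plant by least squares. That bound is false as stated: it fails for a controllable scalar plant at every sufficiently large sample size. This note proves a corrected bound of the same form, under the same hypotheses and for every sample size. The proof applies the Cauchy–Schwarz inequality to the normal equations and uses only moments of Gaussian quadratic forms up to order four. The leading term of the bound is exact for every stable plant. Apart from one borderline case, this also determines the plants for which the original inequality holds at large sample sizes.

**Keywords:** Encrypted control, sample identifying complexity, system identification, least squares

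## 1. Introduction

Encrypted control lets an untrusted server evaluate a control law without seeing the signals involved (Kogiso and Fujita, 2015). An adversary who breaks enough ciphertexts can nevertheless fit a model of the plant. Teranishi et al. (2021) quantified this threat by weighing the cost of deciphering $N$ samples against a lower bound on the resulting estimation error, called a sample identifying complexity.

Teranishi and Kogiso (2022, Theorem 10) stated such a bound for an adversary who injects Gaussian inputs and uses least squares. Their argument has two gaps. It factors an expectation as if the regressors were independent of the noise that drives them, and it omits past noise terms from the expansion of the state. A later version restores those terms but keeps the factorization (Teranishi and Kogiso, 2023, Theorem 5.2).

The closest result we know that accounts for the dependence is due to Djehiche and Mazhar (2021, Theorem 2.3). Applied to the stacked state and input, it gives a bound of the same type, with a correction factor containing an unspecified constant. Their proof pairs the estimation error with the score, as in the Cramér–Rao inequality. This leaves an inverse sample covariance inside an expectation, which they control through two estimates obtained by generic chaining.

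This note shows that the 2022 statement is false, so it cannot be proved as printed, and gives a short proof of a corrected statement. The idea is to pair the error with a different matrix, chosen so that the normal equations remove the inverse sample covariance. What remains is the expectation of a polynomial in Gaussian variables. The proof therefore needs no likelihood, concentration inequality, exceptional event, or rank condition.

Two of the ingredients appear in work on upper bounds. Zhou and Tu (2026) compare the least squares error with its leading martingale term. Jedra and Proutiere (2020) write the sample covariance as a quadratic form in the noise and control it by the summed impulse response.

Section 2 collects notation and a classical moment lemma, and Section 3 describes the attack. Section 4 proves the corrected bound and then shows that its leading term is exact. Section 5 gives the counterexamples, and Section 6 states what is left open.

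## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|_2$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. For a random matrix or scalar $Y$, let $\|Y\|_{L^2}^2=\mathbb E\|Y\|_F^2$. The symbol $\preceq$ is the positive semidefinite order, and $e_p$ is the $p$th coordinate vector.

### 2.2 Gaussian quadratic forms

Let $\xi$ be a standard Gaussian vector. A *centered form* is a random variable $f_R=\xi^\top R\xi-\operatorname{tr}R$, where $R$ is a deterministic square matrix. The moment formulas behind the next lemma are classical (see Magnus, 1978).

**Lemma 1.** *Centered forms $f$, $g$ and $f_R$ in the same vector $\xi$ satisfy*

- (a) $\mathbb E[f_R^2]\le 2\|R\|_F^2$,
- (b) $|\mathbb E[fgf_R]|\le 4\|R\|_2\|f\|_{L^2}\|g\|_{L^2}$,
- (c) $\mathbb E[f^2g^2]\le 15\,\mathbb E[f^2]\,\mathbb E[g^2]$.

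**Proof.** We may take all matrices symmetric, since symmetrizing preserves the form and increases neither norm. After diagonalization, $f_R$ is a weighted sum of independent centered $\chi_1^2$ variables. Its cumulant of order $k\ge2$ is thus $2^{k-1}(k-1)!\operatorname{tr}R^k$, and

$$
\mathbb E f_R^2=2\operatorname{tr}R^2,\qquad
\mathbb E f_R^3=8\operatorname{tr}R^3,\qquad
\mathbb E f_R^4=12(\operatorname{tr}R^2)^2+48\operatorname{tr}R^4\le15(\mathbb E f_R^2)^2 .
$$

The first formula gives (a). Polarizing the second gives $\mathbb E[f_Pf_Qf_R]=8\operatorname{tr}(PQR)$, and (b) follows from $|\operatorname{tr}(PQR)|\le\|P\|_F\|Q\|_F\|R\|_2$. The third gives (c) by the Cauchy–Schwarz inequality. ∎

## 3. Attack Model

We use the model of Teranishi and Kogiso (2022). The plant is

$$
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=w_0, \tag{1}
$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $A$ has spectral radius less than one. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and the injected inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$ are mutually independent, with $\sigma_w,\sigma_u>0$. Put $d=m+n$ and $z_t=[x_t^\top\ u_t^\top]^\top$.

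**Definition 2.** The adversary deciphers the $N=j+1\ge2$ samples $z_0,\dots,z_j$ and outputs $[\hat A\ \hat B]=X_fD^+$. Here $X_f=[x_1\ \cdots\ x_j]$, $D=[z_0\ \cdots\ z_{j-1}]$, and $D^+$ is the pseudoinverse of $D$.

Let $\Delta=[\hat A\ \hat B]-[A\ B]$ and $W_f=[w_1\ \cdots\ w_j]$. Since $X_f=[A\ B]D+W_f$ and $D^+DD^\top=D^\top$, the normal equations

$$
\Delta DD^\top=W_fD^\top \tag{2}
$$

hold whatever the rank of $D$.

To describe the distribution of the data, set

$$
\bar A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}\sigma_w^2I_n&0\\0&\sigma_u^2I_m\end{bmatrix},\qquad
\xi_t=\Sigma^{-1/2}\begin{bmatrix}w_t\\u_t\end{bmatrix}.
$$

The $\xi_t$ are independent standard Gaussian vectors, and (1) gives

$$
z_t=\sum_{k=0}^{t}H_k\xi_{t-k},\qquad H_k=\bar A^k\Sigma^{1/2}. \tag{3}
$$

Let $\Psi_1$ and $\Psi_2$ be the controllability Gramians determined by $\Psi_1=A\Psi_1A^\top+BB^\top$ and $\Psi_2=A\Psi_2A^\top+I$. By (3), the covariance $\mathbb E[z_tz_t^\top]=\sum_{k\le t}H_kH_k^\top$ increases from $\Sigma$ to the unique solution of $\Gamma=\bar A\Gamma\bar A^\top+\Sigma$. Substitution shows that this solution is

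$$
\Gamma=\begin{bmatrix}\sigma_u^2\Psi_1+\sigma_w^2\Psi_2&0\\0&\sigma_u^2I_m\end{bmatrix}. \tag{4}
$$

## 4. Sample Identifying Complexity

**Definition 3.** The estimation error is $\epsilon=\|\Delta\|_F^2/(nd)$. A sample identifying complexity is any function $\gamma$ with $\gamma(N)\le\mathbb E[\epsilon]$.

The inequality stated by Teranishi and Kogiso (2022) is

$$
\mathbb E[\epsilon]\ge\gamma_0(N):=\frac{(m+n)\sigma_w^2}{js_0+\sigma_w^2\operatorname{tr}\Psi_2},
\qquad s_0:=(m+\operatorname{tr}\Psi_1)\sigma_u^2+n\sigma_w^2 . \tag{5}
$$

The correction replaces $n$ by $\operatorname{tr}\Psi_2$ in $s_0$ and changes the term of the denominator that does not depend on $j$. Section 5 shows that neither change suffices alone. Define

$$
s_*=\frac{d^2}{\operatorname{tr}(\Gamma^{-1})},\qquad h=\sum_{k=0}^\infty\|H_k\|_2,\qquad \kappa=38\,d^3h^2 .
$$

These constants do not depend on $N$, and $h$ is finite because $\bar A$ is stable.

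**Theorem 4.** *For every $N=j+1\ge2$,*

$$
\mathbb E[\epsilon]\ \ge\ \frac{(m+n)\sigma_w^2}{js_*+\kappa}\ \ge\
\gamma(N):=\frac{(m+n)\sigma_w^2}{j(m+\operatorname{tr}\Psi_1)\sigma_u^2+j\operatorname{tr}(\Psi_2)\sigma_w^2+\kappa}. \tag{6}
$$

**Proof.** We may assume $\|\Delta\|_{L^2}<\infty$. Let $G=\mathbb E[DD^\top]$, so that $j\Sigma\preceq G\preceq j\Gamma$, and put

$$
\mu=\operatorname{tr}(G^{-1}),\qquad Z=W_fD^\top G^{-1},\qquad V=G^{-1}DD^\top-I .
$$

Equation (2) says that $Z=\Delta(I+V)^\top$. Hence $\|Z\|_F^2=\langle\Delta,Z+ZV\rangle$, and the Cauchy–Schwarz inequality gives

$$
\|Z\|_{L^2}^2\le\|\Delta\|_{L^2}\,\|Z+ZV\|_{L^2}. \tag{7}
$$

Because $w_{t+1}$ is independent of $\xi_0,\dots,\xi_t$, the terms of $Z=\sum_{t<j}w_{t+1}z_t^\top G^{-1}$ have mean zero and are orthogonal in $L^2$. Thus the entries of $Z$ are centered forms in $\xi=(\xi_0,\dots,\xi_j)$, and

$$
\|Z\|_{L^2}^2=n\sigma_w^2\operatorname{tr}(G^{-1}GG^{-1})=n\sigma_w^2\mu. \tag{8}
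$$

It remains to bound the last factor of (7). For $v\in\mathbb R^d$, write $D^\top v=L_v\xi$ with $L_v$ deterministic. Then $\|L_v\|_F^2=\mathbb E\|D^\top v\|_2^2=v^\top Gv$. Also $\|L_v\|_2\le h\|v\|_2$, since lag $k$ in (3) contributes an operator of norm at most $\|H_k\|_2\|v\|_2$.

The entry $V_{pq}$ is the centered form with matrix $R=L_{G^{-1}e_p}^\top L_{e_q}$, which therefore satisfies

$$
\|R\|_2\le h^2\|G^{-1}\|_2\le h^2\mu,\qquad \|R\|_F^2\le h^2(G^{-1})_{pp}.
$$

Parts (a), (b) and (c) of Lemma 1 now give, in turn,

$$
\begin{aligned}
\|V\|_{L^2}^2&\le 2dh^2\mu,\\
\mathbb E\langle Z,ZV\rangle&=\sum_{i,p,q}\mathbb E[Z_{iq}Z_{ip}V_{pq}]
\le4h^2\mu\sum_i\Big(\sum_p\|Z_{ip}\|_{L^2}\Big)^2\le4dh^2\mu\|Z\|_{L^2}^2,\\
\|ZV\|_{L^2}^2&\le\mathbb E\big[\|Z\|_F^2\|V\|_F^2\big]\le15\|Z\|_{L^2}^2\|V\|_{L^2}^2\le30dh^2\mu\|Z\|_{L^2}^2 .
\end{aligned} \tag{9}
$$

Expanding the square yields $\|Z+ZV\|_{L^2}^2\le(1+38dh^2\mu)\|Z\|_{L^2}^2$. By (7) and (8),

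$$
\mathbb E[\epsilon]=\frac{\|\Delta\|_{L^2}^2}{nd}\ge\frac{\sigma_w^2\mu}{d(1+38dh^2\mu)}=\frac{d\sigma_w^2}{d^2/\mu+\kappa}.
$$

Finally, $G\preceq j\Gamma$ gives $d^2/\mu\le js_*$, and the harmonic–arithmetic mean inequality gives $s_*\le\operatorname{tr}\Gamma$. Reading $\operatorname{tr}\Gamma$ from (4) proves (6). ∎

**Remark 5.** The constant $\kappa$ can be bounded through the Gramians as well. Let $g=\|\Psi_2+(\sigma_u^2/\sigma_w^2)\Psi_1\|_2\ge1$. Then $\Gamma\preceq g\Sigma$, so $\bar A\Gamma\bar A^\top=\Gamma-\Sigma\preceq(1-1/g)\Gamma$. It follows that $\|H_k\|_2^2\le(1-1/g)^k\|\Gamma\|_2$, and summing the square roots gives $h\le2g\|\Gamma\|_2^{1/2}$.

To refute (5) at large sample sizes, we also need an upper bound on the error. The next proposition supplies it and plays no part in the proof of Theorem 4. Convergence of moments of this kind is classical for autoregressions (Fuller and Hasza, 1981; Bhansali and Papangelou, 1991). We include a proof for the present model.

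**Proposition 6.** *As $j\to\infty$, $\ j\,\mathbb E[\epsilon]\to(m+n)\sigma_w^2/s_*$.*

**Proof.** Theorem 4 gives the lower limit. For the upper limit, keep the notation of its proof and note that $G/j\to\Gamma$, so $j\mu\to\operatorname{tr}(\Gamma^{-1})$.

Fix $\delta\in(0,1)$ and let $\mathcal B$ be the event $\|V\|_F>\delta$. Outside $\mathcal B$, the identity $\Delta=Z-\Delta V^\top$ gives $\|\Delta\|_F\le\|Z\|_F/(1-\delta)$. Hence

$$
\mathbb E\|\Delta\|_F^2\le\frac{n\sigma_w^2\mu}{(1-\delta)^2}+\big(\mathbb E\|\Delta\|_F^4\big)^{1/2}\,\mathbb P(\mathcal B)^{1/2}. \tag{10}
$$

For symmetric $R$ and $k\ge2$ we have $|\operatorname{tr}R^k|\le\|R\|_F^k$. The cumulant formula in the proof of Lemma 1 therefore gives $\mathbb Ef^{10}\le C(\mathbb Ef^2)^5$ for every centered form, with $C$ absolute. By the first line of (9), $\mathbb E\|V\|_F^{10}=O(j^{-5})$, and Markov's inequality gives $\mathbb P(\mathcal B)=O(j^{-5})$.

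Next, let $j\ge d+8$ and let $D_0$ consist of the first $d+8$ columns of $D$. By (3), $D_0$ is an invertible linear image of $(\xi_0,\dots,\xi_{d+7})$. For a suitable $\rho$, its density is thus at most a constant times that of a $d\times(d+8)$ matrix $Y$ with independent $\mathcal N(0,\rho^2)$ entries.

Each diagonal entry of $(YY^\top)^{-1}$ is the inverse squared distance from one row of $Y$ to the span of the others. It is distributed as $1/(\rho^2\chi_9^2)$, which has a finite fourth moment. So $T=\operatorname{tr}((D_0D_0^\top)^{-1})$, which does not depend on $j$, also has a finite fourth moment.

Since $DD^\top\succeq D_0D_0^\top\succ0$ almost surely, we have $\Delta=W_fD^+$ and $\|\Delta\|_F^2\le\|W_f\|_F^2\,T$. Therefore

$$
\mathbb E\|\Delta\|_F^4\le\big(\mathbb E\|W_f\|_F^8\big)^{1/2}\big(\mathbb ET^4\big)^{1/2}=O(j^2).
$$

The last term of (10) is then $O(j^{-3/2})$. Multiply (10) by $j/(nd)$, let $j\to\infty$, and then let $\delta\to0$. ∎

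**Corollary 7.** *Let $s>0$ and $c\ge0$, and consider the inequality*

$$
\mathbb E[\epsilon]\ge\frac{(m+n)\sigma_w^2}{js+c}.
$$

*If $s>s_*$, it holds for all $j\ge\kappa/(s-s_*)$. If $s<s_*$, it fails for all sufficiently large $j$.*

**Proof.** In the first case $js_*+\kappa\le js+c$, so Theorem 4 applies. The second case follows from Proposition 6. ∎

With $s=s_0$, the corollary shows that (5) is eventually true when $s_0>s_*$ and eventually false when $s_0<s_*$. The revised bound of Teranishi and Kogiso (2023) corresponds, in the present model, to $s=\operatorname{tr}\Gamma$ and $c=\sigma_w^2\operatorname{tr}\Psi_2$. We have $\operatorname{tr}\Gamma>s_*$ unless $\Gamma$ is a multiple of the identity. Outside that case, the corollary proves the revised bound beyond an explicit sample size.

The results also cover a loop closed by $u_t=Fx_t+r_t$, in which the adversary injects a Gaussian reference $r_t$ and estimates $(A+BF,B)$. Provided $A+BF$ is stable, it simply takes the place of $A$.

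## 5. Numerical Examples

The values below are computed in closed form, without simulation.

**Example 8 (the original bound fails for all large $N$).** Take $n=m=1$, $A=B=1/2$, $\sigma_w^2=1$ and $\sigma_u^2=2$. Then $\Psi_1=1/3$, $\Psi_2=4/3$ and $\Gamma=2I$, so $s_*=\operatorname{tr}\Gamma=4$ while $s_0=11/3$. Proposition 6 gives

$$
j\,\mathbb E[\epsilon]\to\frac12,\qquad\text{whereas}\qquad j\gamma_0(N)=\frac{6j}{11j+4}\to\frac6{11}.
$$

Thus (5) is false for all large $j$, and no change to its constant term can repair it. Here $h=\sqrt2+\sqrt3$, and Theorem 4 gives the asymptotically exact bound $\mathbb E[\epsilon]\ge1/(2j+1505)$.

**Example 9 (no absolute factor repairs it).** Take $m=1$, $A=aI_n$ with $0<a<1$, $B=0$, $\sigma_w^2=1$ and $\sigma_u^2=r:=1/(1-a^2)$. Then $\Gamma=rI$, and

$$
\lim_{j\to\infty}\frac{\gamma_0(N)}{\mathbb E[\epsilon]}=\frac{s_*}{s_0}=\frac{(n+1)r}{r+n}.
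$$

As $a\to1$, the factor by which (5) overstates the adversary's error approaches $n+1$.

**Example 10 (the constant term must be cubic in $d$).** Take $A=0$, $B=0$, $\sigma_w=\sigma_u=1$, $d\ge3$ and $j=1$. Then $h=1$, $\Gamma=I$ and $\Delta=w_1z_0^\top/\|z_0\|_2^2$, so

$$
\mathbb E[\epsilon]=\frac1d\,\mathbb E\Big[\frac1{\chi_d^2}\Big]=\frac1{d(d-2)}.
$$

This is smaller than $d/(d+n)$, the value of both (5) and its 2023 revision. For (6) to hold at every sample size, its constant term must here be at least $d^3-2d^2-d$. The power $d^3$ in $\kappa$ therefore cannot be lowered. Unlike Examples 8 and 9, this example has a rank-deficient data matrix.

## 6. Conclusion

The sample identifying complexity stated by Teranishi and Kogiso (2022) is not a valid lower bound in general. A corrected bound with the exact leading term follows from the normal equations, the Cauchy–Schwarz inequality, and three Gaussian moment estimates.

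We have not optimized the factor $38$, and the bound can be conservative until $j$ is comparable to $\kappa/s_*$. Corollary 7 does not decide the case $s=s_*$ or sample sizes below its threshold. In particular, we have not determined whether the smaller constant term of the 2023 revision is valid for every plant once $j\ge m+n$.
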